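# Multi-Agent Safety Policy Iteration with Convergence to the Maximal Controlled Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-by-agent safety policy iteration avoids searching the joint action space, but it only guarantees a Nash equilibrium, whose controlled invariant set (CIS) can be smaller than the maximal one. Many Bellman backups assign the same CIS to every policy, so choosing among them looks like a matter of convenience. We show that for linear dynamics with convex constraints, this choice decides whether anything can be lost. We regard a backup as a norm on the plane that combines the present violation with the value of the next state. Every Nash equilibrium of every such game identifies the maximal CIS if and only if the unit ball of this norm has no corner and has a sufficiently long flat side. No regularity is assumed of the policies. The Hamilton-Jacobi backup fails the first condition, and cumulative costs fail the second. Rounding the Hamilton-Jacobi corner over a relative width $\theta$ works exactly when $0<\theta<(1-\gamma\rho)/(1+\gamma\rho)$, where $\gamma$ is the discount factor and $\rho\ge1$ bounds the spectral radius. With such a backup, the iteration converges to the team-optimal value from every initial policy and for every order of the agents.

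## I. Introduction

Cooperative multi-agent reinforcement learning often improves the policy of one agent at a time [2], [3]. Li and Azizan [1] brought this technique to state-wise safety. Their multi-agent safety policy iteration improves a discounted Hamilton-Jacobi value until no agent can improve it alone. The resulting controlled invariant set (CIS) is the region in which the team may then pursue rewards.

This procedure can give up states that are feasible. Li and Azizan distinguish the maximal CIS from the *maximal identifiable* CIS that their iteration finds, and they regard the difference as the price of scalability. Separately, they note that the safety backup can be discounted in several ways, and they choose a simple one. This paper asks whether the two matters are related. *Which backups make every maximal identifiable CIS equal to the maximal CIS?*

Some structure is necessary, since an arbitrary game can hide a single safe joint action among equally bad ones. We study the classical setting of set invariance: linear dynamics, convex action sets and a convex constraint set. Convexity alone turns out to be insufficient, for two reasons. First, two violations at different times can tie for the worst, and each agent may be able to reduce one only by increasing the other. This suggests smoothing the backup. Second, with too much smoothing, feedback policies can punish any agent that tries to improve matters, and the punishment is itself an equilibrium. We determine exactly when both failures are avoided. Our contributions are as follows.

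- We show that a backup with a long flat side reduces the team optimality of equilibria to a property of one-step games (Theorem 1). For the finite games of [1], with arbitrary dynamics, the resulting criterion is necessary and sufficient.
- We characterize all norm backups for which every Nash equilibrium of every convex game identifies the maximal CIS (Theorem 2). Every other norm backup, including the standard ones, loses an open set of states in a game with two agents and at most three state variables.
- We prove that the iteration converges to the team optimum under any of the successful backups (Theorem 3). We also obtain all-time safety after finitely many iterations, and an iteration bound that is polynomial in the number of agents when the accuracy and problem constants are fixed.

## II. Related Work

**Safety backups** based on a discounted worst violation appear in [4]–[6], while methods for constrained Markov games use cumulative costs [7]. Theiler and Kantaros [8] compare backups for a fixed policy and prove that soundness, contraction and a nonzero margin on the safe set are incompatible. All backups considered here evaluate the safety of a fixed policy exactly, and they differ in their equilibria. Centralized computation of the maximal CIS is classical [9].

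**Team optimality** follows from person-by-person optimality in static teams with convex differentiable costs, under integrability conditions [10], [11]. Dynamic teams are usually treated by reduction to static ones [12], and such reductions need not preserve person-by-person optimality without further regularity [13]. Global optimality can also be obtained by enlarging the state with information on the actions of preceding agents [2], [14], or by randomized search among equilibria [15]. In repeated games with identical interests, punishments can sustain bad equilibria [16], and asynchronous moves can remove them [17].

The closest results are Theorem 1 of [1] and Radner's theorem [10]. Compared with the first, we obtain team optimality on continuous state spaces with the same unilateral updates. Compared with the second, we allow an infinite horizon and arbitrary feedback policies, whose values need be neither convex nor continuous. Our condition is also necessary.

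**Techniques** borrowed from elsewhere are the following. Coordinate descent is well known to stall at corners [18], and smoothing a maximum only near its corner goes back to Zang [19]. The ordering of values in Theorem 1 resembles the principle behind Knuth's generalization of Dijkstra's algorithm [20]. Our analysis of one sweep adapts arguments from [21], [22], and Proposition 3 uses contractive sets as in [23].

## III. Team Optimality of Safety Equilibria

In this section, we define the backups, reduce their equilibria to one-step games, and prove the characterization. A number $\rho\ge1$ is fixed throughout.

**Definition 1 (safety game).** A safety game has $n$ agents, a state space $\mathcal X$, joint actions $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_n$, dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$, and a constraint function $h$. The constraint set is $S_h=\{h\ge0\}$ and the *violation* is $c=\max\{-h,0\}$. We consider two classes.

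- In a *finite game*, $\mathcal X$ and $\mathcal U$ are finite, and we take $\rho=1$.
- In a *convex game*, $\mathcal X=\mathbb R^d$, each $\mathcal U_i$ is a nonempty compact convex subset of a Euclidean space, and $f(x,u)=Ax+\sum_iB_iu_i$. The spectral radius of $A$ is at most $\rho$. The function $h$ is concave, Lipschitz, and differentiable wherever it is negative.

Every nonempty closed convex constraint set is allowed, including polytopes, since one can take $h=-\operatorname{dist}(\cdot,S_h)$.

A policy is an arbitrary map $\pi:\mathcal X\to\mathcal U$. Its CIS $S^\pi_{\rm c}$ consists of the states from which it stays in $S_h$ forever. The maximal CIS $S_{\max}$ consists of the states from which some action sequence does so. A *unilateral change* of a joint action alters at most one agent's component.

### A. Safety Backups and Their Value Functions

**Definition 2 (backup).** A backup is a norm $F$ on $\mathbb R^2$ such that
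$$F(a,b)=F(|a|,|b|),\qquad F(1,0)=1,\qquad \gamma:=F(0,1)<1/\rho .$$
It is *smooth* if it is differentiable away from the origin. Its *flatness* is
$$\lambda=\max\{r\ge0: F(1,r)=1\}.$$

Equivalently, $F$ is a convex, nondecreasing, positively homogeneous function of the present violation $a\ge0$ and the next value $b\ge0$, with the stated normalization. The condition $\gamma\rho<1$ keeps values finite. The unit ball has the flat side $\{1\}\times[-\lambda,\lambda]$. Since $\max\{a,\gamma b\}\le F(a,b)\le a+\gamma b$, we have $\lambda\le1/\gamma$.

| Backup | $F(a,b)$ for $a,b\ge0$ | Smooth | $\lambda$ |
|---|---|---|---|
| Hamilton-Jacobi, as in [1] | $\max\{a,\gamma b\}$ | no | $1/\gamma$ |
| Fisac et al. [4], applied to $c$ | $(1-\gamma)a+\gamma\max\{a,b\}$ | no | $1$ |
| Cumulative cost | $a+\gamma b$ | no | $0$ |
| $\ell_p$, with $1<p<\infty$ | $(a^p+\gamma^pb^p)^{1/p}$ | yes | $0$ |
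| Rounded, with $0<\theta<1$ | $F_\theta$ in (1) | yes | $\frac{1-\theta}{(1+\theta)\gamma}$ |

The rounded backup is given by $F_\theta(0,0)=0$ and
$$F_\theta(a,b)=\max\{a,\gamma b\}+\frac{\big(\theta s-|a-\gamma b|\big)_+^2}{4\theta s},\qquad s=a+\gamma b. \tag{1}$$
It equals $s\,\varphi((a-\gamma b)/s)$, where $\varphi(r)=\frac12+\frac\theta4+\frac{r^2}{4\theta}$ for $|r|\le\theta$ and $\varphi(r)=\frac{1+|r|}2$ otherwise. The function $\varphi$ is convex and $C^1$, and $F_\theta$ equals $a$ or $\gamma b$ near the axes. Hence $F_\theta$ is a smooth backup. We write $F_0$ for the Hamilton-Jacobi backup.

For a nonnegative sequence, define the nondecreasing limit
$$N(c_0,c_1,\dots)=\lim_{T\to\infty}F\big(c_0,F(c_1,\dots,F(c_T,0)\cdots)\big).$$
The map $N$ is convex, nondecreasing and positively homogeneous. For sequences with finite discounted sums,
$$N(c)\ge\sup_t\gamma^tc_t,\qquad |N(c)-N(c')|\le\sum_t\gamma^t|c_t-c_t'|. \tag{2}$$

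**Definition 3 (values and equilibria).** For an action sequence $\mathbf u$ and its trajectory from $x$, let $J(x,\mathbf u)=N(c(x_0),c(x_1),\dots)$. Let $W^\pi(x)$ be this quantity along the trajectory of $\pi$, and let $W^*(x)=\inf_{\mathbf u}J(x,\mathbf u)$. Set
$$Q^\pi(x,u)=F\big(c(x),W^\pi(f(x,u))\big),\qquad Q^*(x,u)=F\big(c(x),W^*(f(x,u))\big).$$
A policy is *team-optimal* if $W^\pi=W^*$. It is a *Nash equilibrium* if $W^\pi\le W^{(\pi_i',\pi_{-i})}$ at every state, for every agent $i$ and every individual policy $\pi_i'$.

The self-consistency condition reads $W^\pi(x)=Q^\pi(x,\pi(x))$. For $F_0$, the safety value of [1] is $V_h^\pi=-\gamma W^\pi$. Our equilibrium notion is the state-by-state property established in the proof of [1, Theorem 1].

**Lemma 1 (basic properties).** *In a finite or convex game, the following hold.*

1. *Let $D$ be a compact set of states, and let $D_t$ be the set reachable from it in exactly $t$ steps. For each $\mu>\rho$ there is $R>0$ such that*
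$$J(x,\mathbf u)\le R\mu^t\quad\text{for all }t,\ x\in D_t\text{ and }\mathbf u. \tag{3}$$
2. *If $W\ge0$ and $F(c(x),W(f(x,\pi(x))))\le W(x)$ for all $x$, then $W^\pi\le W$.*
3. *The infimum defining $W^*$ is attained, $W^*(x)=\min_uQ^*(x,u)$, and every policy that is greedy for $Q^*$ is team-optimal. Moreover, $S_{\rm c}^\pi=\{W^\pi=0\}$ and $S_{\max}=\{W^*=0\}$. In a convex game, $W^*$ is convex and Lipschitz.*
4. *A policy $\pi$ is a Nash equilibrium if and only if*
$$W^\pi(x)\le Q^\pi(x,v)\quad\text{for all }x\text{ and all unilateral changes }v\text{ of }\pi(x). \tag{4}$$

*Proof.* Part 1 is immediate for finite games. For convex games we may assume $\mu<1/\gamma$. The actions are bounded and $\mu>\rho\ge1$, so $1+|x_t|\le C\mu^t(1+|x_0|)$ along all trajectories. By (2), $J(x,\mathbf u)\le C'(1+|x|)$. These two bounds give (3).

For part 2, iterate the assumed inequality $T$ times, replace the innermost value by zero, and let $T\to\infty$.

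For part 3, (2) shows that $J(x,\cdot)$ is continuous on the compact space $\mathcal U^{\mathbb N}$, and it identifies the zero sets. In a convex game, $J$ is jointly convex and uniformly Lipschitz in $x$, so $W^*$ is convex and Lipschitz. The Bellman equation follows from the monotonicity of $F$. Greedy policies are optimal by part 2.

Finally, suppose (4) fails at $(x,v)$, and let $\pi'$ differ from $\pi$ only by playing $v$ at $x$. Part 2 gives $W^{\pi'}\le W^\pi$, and hence $W^{\pi'}(x)\le Q^\pi(x,v)<W^\pi(x)$. Conversely, iterating (4) along the trajectory of a unilateral deviation $\pi'$ gives
$$W^\pi(x_0)\le W^{\pi'}(x_0)+\gamma^TW^\pi(x_T).$$
The last term vanishes as $T\to\infty$ by (3). ∎

Thus every backup assigns the same CIS to a given policy. The next lemma records what a flat side provides.

**Lemma 2 (flat side).** *For $a\ge0$, the function $F(a,\cdot)$ equals $a$ on $[0,\lambda a]$ and is strictly increasing on $[\lambda a,\infty)$. If $\lambda>0$, then*
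$$F(a,b)\le\max\{a,b/\lambda\}\qquad(a,b\ge0). \tag{5}$$

*Proof.* The function $F(a,\cdot)$ is convex, and its set of minimizers in $[0,\infty)$ is $[0,\lambda a]$. This proves the first claim. With $m=\max\{a,b/\lambda\}$, we have $F(a,b)\le F(m,\lambda m)=m$. ∎

### B. Reduction to One-Step Games

The equilibrium condition (4) involves $W^\pi$, which inherits all the irregularity of $\pi$. A long flat side lets us work with $W^*$ instead.

**Definition 4 (trap).** A pair $(x,u)$ is a trap if $Q^*(x,u)>W^*(x)$ and no unilateral change of $u$ lowers $Q^*(x,u)$.

**Theorem 1 (reduction to one-step games).** *Let $\lambda>\rho$. If a finite or convex game has no trap, then all its Nash equilibria are team-optimal. For finite games the converse also holds.*

*Proof.* Let $\pi$ be a Nash equilibrium, and suppose $W^\pi(x)>W^*(x)$. We claim that some successor $x'$ of $x$ satisfies
$$W^\pi(x')>W^*(x'),\qquad W^\pi(x')\ge\lambda W^\pi(x). \tag{6}$$

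We first find a unilateral change $v$ of $u=\pi(x)$ with $Q^*(x,v)<W^\pi(x)$. We always have $Q^*(x,u)\le W^\pi(x)$. If the inequality is strict, take $v=u$. Otherwise $Q^*(x,u)>W^*(x)$, and $v$ exists because $(x,u)$ is not a trap.

Put $x'=f(x,v)$. By (4),
$$Q^*(x,v)<W^\pi(x)\le Q^\pi(x,v),$$
so $W^*(x')<W^\pi(x')$. By (5),
$$c(x)\le W^*(x)<W^\pi(x)\le Q^\pi(x,v)\le\max\{c(x),W^\pi(x')/\lambda\}.$$
This proves (6). Repeating the step gives a trajectory with $W^\pi(x_t)\ge\lambda^tW^\pi(x)$. Since $W^\pi(x)>0$, this contradicts (3) for $\mu\in(\rho,\lambda)$.

For the converse, let $(x,u)$ be a trap in a finite game, and put $w=Q^*(x,u)$. Let $\pi$ play $u$ at $x$ and be greedy for $Q^*$ elsewhere. Set $W=\max\{W^*,w\}$. Since $\lambda>1$, (5) gives, at every state $z$,
$$F\big(c(z),W(f(z,\pi(z)))\big)=\max\{Q^*(z,\pi(z)),F(c(z),w)\}\le W(z).$$
Hence $W^\pi(x)\le w$ by Lemma 1.

Now make unilateral changes that violate (4), one state at a time. Values never increase and some value decreases at each change, so the process ends at a Nash equilibrium. The action at $x$ never changes, because every unilateral change $v$ of $u$ satisfies
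$$Q^\pi(x,v)\ge Q^*(x,v)\ge w\ge W^\pi(x)$$
throughout. The final value at $x$ is therefore at least $Q^*(x,u)>W^*(x)$. ∎

*Remark 1.* The backup of [1] has $\lambda=1/\gamma>1$. So in a finite game, their safety iteration, retaining the current action at ties, reaches a team-optimal policy from every initial policy exactly when there is no trap.

### C. Characterization for Convex Games

We first show that smoothness of the backup passes to the optimal value. We then construct the two kinds of bad equilibrium.

**Lemma 3 (differentiability).** *In a convex game, if $F$ is smooth and $\lambda>\rho$, then $W^*$ is differentiable wherever it is positive.*

*Proof.* Let $W^*(x)>0$, and fix an optimal action sequence $\mathbf u$ for $x$. With $\mathbf u$ fixed, regard $c_t=c(x_t)$ and $J_t=N(c_t,c_{t+1},\dots)$ as Lipschitz functions of the initial state. They satisfy $J_t=F(c_t,J_{t+1})$.

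If $J_{t+1}\ge\lambda c_t$ held at $x$ for every $t$, then (5) would give $J_t\ge\lambda^tJ_0$, contradicting (3). So $J_{T+1}<\lambda c_T$ at $x$ for some $T$. Near $x$ we then have $J_T=c_T>0$, so $J_T$ is differentiable at $x$.

Suppose $J_{t+1}$ is positive and differentiable at $x$. Then $J_t\ge\gamma J_{t+1}>0$. If $c_t>0$, the chain rule shows that $J_t$ is differentiable. If $c_t=0$, the same conclusion holds because $c_t$ is Lipschitz and $\partial_1F(0,J_{t+1})=0$ by evenness. By backward induction, $J_0$ is differentiable at $x$.

Finally, $W^*\le J_0$ with equality at $x$. Every subgradient of $W^*$ at $x$ is therefore a subgradient of $J_0$, and so it is unique. ∎

In the first construction, both agents push toward the unsafe region. If one pushes less, the state records the disagreement, and both respond by pushing once more.

**Proposition 1 (short flat side).** *If $\lambda\le\rho$, there is a two-agent convex game in $\mathbb R^2$ with a Nash equilibrium $\pi$ such that $S_{\max}\setminus S^\pi_{\rm c}$ contains a nonempty open set.*

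*Proof.* Put $\alpha=\max\{1,\lambda\}\le\rho$ and $\omega=N(1,\alpha,\alpha^2,\dots)$. Then $1\le\omega<\infty$ and $\omega=F(1,\alpha\omega)$. For $q\ge1$ and $0\le s\le1$, define
$$\Phi(q,s)=F\big(q+s,\ \omega(\alpha q-\alpha s+2)\big).$$
We claim that $\Phi(q,s)>\omega q$. If $\alpha s<2$, then Lemma 2 and $\omega\alpha\ge\lambda$ give $\Phi(q,s)>F(q,\omega\alpha q)=\omega q$. If $\alpha s\ge2$, then $\alpha=\lambda$. Every truncation defining $\omega$ then equals $1$, so $\Phi(q,s)\ge q+s>\omega q$. Hence
$$m(q)=\min_{0\le s\le1}\Phi(q,s)/\omega-q$$
is positive and continuous on $[1,\infty)$.

Next we build a convex function below $m$. Let $\chi(r)$ equal $0$ for $r\le0$, $r^2/2$ for $0\le r\le1$, and $r-1/2$ for $r\ge1$. Set
$$e(p)=\sum_{j\ge2}\epsilon_j\chi(j-p),\qquad \epsilon_j=\frac{2^{-j}}{j+1}\min\Big\{\frac1\alpha,\ \min_{[1,j]}m\Big\}.$$
The function $e$ is positive, convex, nonincreasing, $C^1$ and $1$-Lipschitz. Since $\chi(r)\le r_+$, it satisfies $e(q)\le m(q)/2$ for $q\ge1$, and $e(-1/\alpha)\le1/(2\alpha)$.

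The game has state $(p,z)$, actions $u_1,u_2\in[0,1]$, and
$$p^+=\alpha p+u_1+u_2,\qquad z^+=2(u_1-u_2),\qquad h(p,z)=-p-\sqrt{z^2+e(p)^2}.$$
The function $h$ is concave, $C^1$ and Lipschitz. It is nonincreasing in $p$ and in $|z|$, so always playing $(0,0)$ is optimal. This action also keeps $S_h$ invariant, because $p<0$ on $S_h$. Thus $S_{\max}=S_h$.

Let $\pi$ play $(1,1)$ on $Z=\{z\ne0,\ p\ge-1/\alpha\}$ and $(0,0)$ elsewhere. A trajectory that starts outside $Z$ never enters it. So $W^\pi=W^*$ outside $Z$, and (4) holds there.

At a state of $Z$, put $q=\alpha p+2\ge1$. Following $\pi$ leads to $(q,0)$, from which the violations are $\alpha^tq+e(\alpha^tq)\le\alpha^t(q+e(q))$. Therefore
$$W^\pi(q,0)\le\omega(q+e(q))<\min_s\Phi(q,s).$$
If one agent instead plays $1-s$ with $0<s\le1$, the successor is $(q-s,\pm2s)\in Z$. Its violation is at least $q+s$, and $\pi$ takes it to $(\alpha q-\alpha s+2,0)$. Its value is therefore at least $\Phi(q,s)$. This proves (4) on $Z$, so $\pi$ is a Nash equilibrium.

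Since $h(-1/\alpha,0)>0$, the open set $\{h>0,\ z\neq0,\ p>-1/\alpha\}$ is nonempty. It lies in $S_{\max}$, and from each of its states $\pi$ violates the constraint in one step. ∎

The second construction turns any corner of the backup into a trap. The constraint function is affine, so the corner comes from the backup alone.

**Proposition 2 (corner).** *If $\lambda>0$ and $F$ is not smooth, there is a two-agent convex game in $\mathbb R^3$, with nilpotent $A$ and affine $h$, that has a Nash equilibrium $\pi$ such that $S_{\max}\setminus S^\pi_{\rm c}$ contains a nonempty open set.*

*Proof.* Near $(\pm1,0)$ we have $F(a,b)=|a|$. By symmetry and homogeneity, $F$ therefore fails to be differentiable at some $y_0=(a_0,b_0)$ with $a_0\ge0$ and $b_0>0$.

The convex function $G(a,b)=F(a_+,b_+)$ is also nondifferentiable at $y_0$. This is clear if $a_0>0$. If $a_0=0$, differentiability of $G$ would force $\partial_1G(y_0)=0$. Then $F$, which equals $G(|a|,b)$ near $y_0$, would be differentiable there.

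Choose distinct subgradients $g_1,g_2$ of $G$ at $y_0$. Homogeneity gives $g_i\cdot y_0=G(y_0)>0$, so they are linearly independent. Choose nonzero vectors $\beta_i\perp g_i$. These are also independent, and
$$G(y_0+s\beta_i)\ge G(y_0)\qquad(s\in\mathbb R,\ i=1,2). \tag{7}$$
Scale them so that $-y_0$ lies in the interior of $P=\{u_1\beta_1+u_2\beta_2:|u_1|,|u_2|\le1\}$. Let $\ell$ be the smallest first coordinate of a point of $P$, and let $H=2\max_{y\in P}\|y\|_\infty$.

The game has actions $u_i\in[-1,1]$ and
$$(x_1^+,x_2^+)=(x_2,x_3)+u_1\beta_1+u_2\beta_2,\qquad x_3^+=0,\qquad h(x)=H-x_1.$$
From time $3$ on, the first coordinate is a sum of two coordinates of points of $P$, so no violation occurs. An optimal second action contributes $\ell$ to the first coordinate at time $2$. Hence
$$W^*(f(x,u))=G\big(\xi(x)+u_1\beta_1+u_2\beta_2\big),\qquad \xi(x)=(x_2-H,\ x_3+\ell-H).$$
Consider the open set
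$$O=\{x:\ x_1<H,\ \ x_3>0,\ \ -\xi(x)\in\operatorname{int}P,\ \ y_0-\xi(x)\in\operatorname{int}P\}.$$
It contains the states with $x_1<H$ and $\xi(x)=y_0$. It lies in $S_{\max}$ because $G(0)=0$.

On $O$, let $\pi$ play the action with $\xi(x)+u_1\beta_1+u_2\beta_2=y_0$. Elsewhere let it be greedy for $Q^*$. No transition enters $O$, so $W^\pi=W^*$ outside $O$, and (4) holds there. On $O$, (4) follows from (7), and $W^\pi=\gamma G(y_0)>0$. ∎

We can now state the main result.

**Theorem 2 (characterization of backups).** *For a backup $F$, the following are equivalent.*

1. *$F$ is smooth and $\lambda>\rho$.*
2. *In every convex game, every Nash equilibrium is team-optimal.*
3. *In every convex game, every Nash equilibrium $\pi$ has $S^\pi_{\rm c}=S_{\max}$.*
4. *Statement 3 holds up to Lebesgue null sets for games with two agents and $d\le3$.*

*In particular, $F_\theta$ has these properties if and only if*
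$$0<\theta<\frac{1-\gamma\rho}{1+\gamma\rho}.$$

*Proof.* Assume statement 1. By Theorem 1, it suffices to exclude traps. Let $Q^*(x,u)>W^*(x)$, put $g=W^*(f(x,\cdot))$, and let $u^*$ minimize $g$ on $\mathcal U$. Then $g(u)>g(u^*)\ge0$. Also $Q^*(x,u)>c(x)$, so $g(u)>\lambda c(x)$.

By Lemma 3, the convex function $g$ is differentiable at $u$. Thus
$$\sum_i\nabla_ig(u)\cdot(u_i^*-u_i)\le g(u^*)-g(u)<0 .$$
Some agent $i$ can therefore lower $g$ by a small step toward $u_i^*$. By Lemma 2 this lowers $Q^*(x,u)$, so $(x,u)$ is not a trap. This proves statement 2.

Statement 2 implies statement 3 by Lemma 1, and statement 3 implies statement 4. If statement 1 fails, then Proposition 1 refutes statement 4 when $\lambda\le\rho$, and Proposition 2 refutes it otherwise. The claim about $F_\theta$ follows from the table. ∎

*Remark 2.* The discount factor does not affect the CIS of any policy, so it can always be chosen below $1/\rho$. A successful backup therefore exists however unstable the dynamics are. It does not depend on the number of agents, the input matrices or the constraint set.

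*Remark 3.* Merging constraints as $h=\min_jh_j$, as in [1], can create corners of its own. For concave, Lipschitz, differentiable $h_j$, the function $h=-\big(\sum_j\min\{h_j,0\}^2\big)^{1/2}$ describes the same set and satisfies Definition 1.

## IV. Multi-Agent Safety Policy Iteration with a Smooth Backup

In this section, we show that the iteration of [1] approaches the optimum once its backup is replaced. This needs a separate argument, because in a continuous space the iteration need not terminate. Throughout, the game is convex, $F$ is smooth and $\lambda>\rho$. Since the value of a policy can be discontinuous, we allow approximate best responses.

> **Algorithm 1: Multi-agent safety policy iteration with backup $F$**
>
> **Input:** any policy $\pi^0$ and positive tolerances $\eta_k\to0$.
>
> For $k=0,1,\dots$:
>
> 1. *Evaluation.* Compute $W^k=W^{\pi^k}$ and $Q^k=Q^{\pi^k}$.
> 2. *Improvement.* Choose any order $i_1,\dots,i_n$ of the agents. At each state $x$, start from $u^0=\pi^k(x)$. For $j=1,\dots,n$, agent $i_j$ changes its component of $u^{j-1}$ to obtain $u^j$. The change must not increase $Q^k(x,\cdot)$, and must come within $\eta_k$ of the infimum over that agent's actions.
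> 3. Set $\pi^{k+1}(x)=u^n$.

By Lemma 1, $W^{k+1}\le W^k$, so the CIS never shrinks. We call $u^0,\dots,u^n$ a *sweep*. We write $Y_j$ for the convex set of joint actions available to its $j$th mover, which contains both $u^{j-1}$ and $u^j$.

**Lemma 4 (nearly stationary sweeps).** *For each compact $D$ and $\delta>0$, there is $\sigma\in(0,\delta]$ with the following property. Suppose $x\in D$ and, for every $j$, both $u^{j-1}$ and $u^j$ minimize $Q^*(x,\cdot)$ on $Y_j$ to within $\sigma$. Then $Q^*(x,u^n)\le W^*(x)+\delta$.*

*Proof.* The function $Q^*$ is continuous, and there are finitely many orders. By compactness, it suffices to show that exact minimization implies $Q^*(x,u^n)=W^*(x)$.

The function $g=Q^*(x,\cdot)^2$ is convex, and it is differentiable everywhere. Indeed, Lemma 3 applies where $W^*(f(x,u))>0$. Where $W^*(f(x,u))=0<c(x)$, the function is locally constant. Where both vanish, it is the square of a Lipschitz function at one of its zeros.

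Since $u^{j-1}$ and $u^j$ both minimize $g$ on $Y_j$,
$$0=g(u^{j-1})-g(u^j)\ge\nabla g(u^j)\cdot(u^{j-1}-u^j)\ge0 .$$
The tangent plane at $u^j$ therefore touches the graph at $u^{j-1}$ as well, so $\nabla g(u^{j-1})=\nabla g(u^j)$. Each agent moves only once, so its first-order condition still holds at $u^n$. Summing these conditions shows that $u^n$ minimizes $g$ on $\mathcal U$. ∎

**Theorem 3 (convergence to the team optimum).** *For every initial policy and every sequence of orders, Algorithm 1 satisfies $W^k\to W^*$ uniformly on compact sets. In particular, $S_{\max}=\{x:\lim_kW^k(x)=0\}$.*

*Proof.* Fix a compact set $D$, a number $\varepsilon>0$ and $\mu\in(\rho,\lambda)$. Take $R$ from (3), and let $T$ be the least nonnegative integer with $R\mu^T\le\lambda^T\varepsilon$. Put $\delta_0=\varepsilon$. For $t<T$, let $\sigma_t$ be given by Lemma 4 for $(D_t,\delta_t/2)$, and put $\delta_{t+1}=\sigma_t/3$.

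Choose $k_T$ such that $\eta_k\le\delta_T$ for $k\ge k_T$, and define
$$k_t=k_{t+1}+\lceil R\mu^t/\delta_{t+1}\rceil . \tag{8}$$
We prove by backward induction on $t$ that
$$W^k\le\max\{W^*,\lambda^t\varepsilon\}+\delta_t\quad\text{on }D_t,\text{ for all }k\ge k_t. \tag{9}$$
For $t=T$ this follows from (3).

Assume (9) for $t+1$. Fix $x\in D_t$, and write $w=\lambda^t\varepsilon$ and $\sigma=\sigma_t$. By (5), $F(c(x),\lambda w)\le\max\{c(x),w\}$. Hence, for $k\ge k_{t+1}$ and every $v\in\mathcal U$,
$$Q^*(x,v)\le Q^k(x,v)\le\max\{Q^*(x,v),w\}+\sigma/3. \tag{10}$$
The values $W^k(x)$ are nonincreasing and lie in $[0,R\mu^t]$. By (8), some $k\in[k_{t+1},k_t)$ has $W^k(x)-W^{k+1}(x)\le\sigma/3$. The sweep at this iteration satisfies
$$W^k(x)=Q^k(x,u^0)\ge\cdots\ge Q^k(x,u^n)\ge W^{k+1}(x).$$
Therefore, for each $j$ and $v\in Y_j$,
$$W^k(x)\le Q^k(x,u^j)+\frac\sigma3\le Q^k(x,v)+\frac{2\sigma}3\le\max\{Q^*(x,v),w\}+\sigma .$$

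If $W^k(x)\le w+\sigma$, the bound in (9) holds at $x$. Otherwise $W^k(x)\le Q^*(x,v)+\sigma$ for all these $v$. Every action $u^l$ of the sweep has $Q^*(x,u^l)\le W^k(x)$, so Lemma 4 applies. Taking $v=u^n$ gives
$$W^k(x)\le Q^*(x,u^n)+\sigma\le W^*(x)+\delta_t .$$
In both cases the bound persists at later iterations, which completes the induction. For $t=0$ we obtain $W^k\le W^*+2\varepsilon$ on $D$. ∎

*Remark 4.* The hypotheses on $F$ cannot be weakened, because Algorithm 1 can remain forever at the equilibria of Propositions 1 and 2.

Convergence of the values does not by itself make any iterate safe for all time. This can be arranged by slightly inflating the dynamics during the computation.

**Proposition 3 (all-time safety after finitely many iterations).** *Suppose $S_h$ is compact, the origin is interior to $S_h$ and to $\mathcal U$, and $(A,[B_1\cdots B_n])$ is stabilizable. Let $\delta\in(0,1)$, and run Algorithm 1 on the dynamics $f/\kappa$, with $\kappa<1$ sufficiently close to $1$. For all large $k$, the policy $\pi^k$ keeps the true system $f$ in $S_h$ forever from every state of $(1-\delta)S_{\max}$.*

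*Proof.* A stabilizing linear feedback gives $\kappa_0\in(0,1)$ and a centered ellipsoid $E\subseteq S_h$ whose points can be steered into $\kappa_0E$ in one step by admissible actions. Let $C'=(1-\delta)S_{\max}+\delta E\subseteq S_h$. By convexity, each point of $C'$ can be steered into $(1-\delta)S_{\max}+\delta\kappa_0E$, which is a compact subset of the interior of $C'$.

For $\kappa$ close to $1$, the set $C'$ is therefore contained in the maximal CIS $C$ of $f/\kappa$. We also have $\rho/\kappa<\lambda\le1/\gamma$, so Theorem 3 applies to $f/\kappa$. All values below refer to these dynamics.

The set $C$ is compact and convex, with the origin in its interior, so $C\subset\operatorname{int}(C/\kappa)$. The sublevel sets of the convex function $W^*$ are compact and decrease to $C$. Hence $\{W^*\le\varepsilon\}\subseteq C/\kappa$ for some $\varepsilon>0$.

For large $k$ we have $W^k\le\gamma\varepsilon$ on $C$. For $x\in C$ and $y=f(x,\pi^k(x))/\kappa$, it follows that $W^*(y)\le W^k(y)\le W^k(x)/\gamma\le\varepsilon$. Thus $f(x,\pi^k(x))\in C$. So $C$ is invariant for the true system, and it contains $(1-\delta)S_{\max}$. ∎

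Finally, we bound the dependence on the number of agents. The assumption on $F^2$ below holds for $F_\theta$, whose square is $C^1$ and has piecewise continuous, bounded second derivatives.

**Proposition 4 (number of iterations).** *Let $h=-\operatorname{dist}(\cdot,S_h)$, let $\nabla F^2$ be $L_F$-Lipschitz, and suppose $\|A^t\|\le M\mu^t$ for all $t$, where $\rho<\mu<\lambda$. For compact $D$ and $\varepsilon\in(0,1]$, take $R$ and $T$ as in the proof of Theorem 3. Set*
$$L=\frac{3L_FM^2}{(1-\gamma\mu)^3},\quad \Gamma=\max\{1,L,R\mu^T,\max_i\operatorname{diam}(B_i\mathcal U_i)\},\quad K=\Big(\frac{36n^2\Gamma^2}{\varepsilon}\Big)^{4^T}.$$
*If $\eta_k\le1/K$ for all $k$, then $W^k\le W^*+2\varepsilon$ on $D$ for all $k\ge K$.*

*Proof.* Fix $x$ and put $G(y)=F(c(x),W^*(y))^2$. We first show that $\nabla G$ is $L$-Lipschitz.

Apply an optimal action sequence for $y$ from the three states $y$ and $y\pm v$. Denote the violations and remaining values by $c_t,c_t^\pm$ and $J_t,J_t^\pm$. Extend the recursion to $t=-1$ with $c_{-1}=c_{-1}^\pm=c(x)$. With $\ell=M|v|/(1-\gamma\mu)$, (2) gives
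$$|c_t^\pm-c_t|\le\ell\mu^t,\qquad |J_t^\pm-J_t|\le\ell\mu^t\qquad(t\ge0).$$
For any of these triples, write $\Delta(a)=(a^+)^2+(a^-)^2-2a^2$. Convexity gives $a^++a^--2a\ge0$, and expanding the squares gives $2a(a^++a^--2a)\le\Delta(a)$. Comparing all three states with the point of $S_h$ nearest to the middle one gives $\Delta(c_t)\le2\ell^2\mu^{2t}$.

By evenness, $\partial_1F^2(a,b)\le L_Fa$. By Lemma 2, $\partial_2F^2(a,b)\le2\gamma b/\lambda$. The quadratic upper bound for $F^2$ at $(c_t,J_{t+1})$ now yields
$$\Delta(J_t)\le\frac\gamma\lambda\Delta(J_{t+1})+3L_F\ell^2\mu^{2t+2}\qquad(t\ge-1).$$
Here $\gamma\mu^2/\lambda<\gamma\mu<1$, and $\Delta(J_t)=O(\mu^{2t})$ by (3). Summing the recursion gives
$$G(y+v)+G(y-v)-2G(y)\le\Delta(J_{-1})\le L|v|^2 .$$
Since $G$ is convex, its gradient is $L$-Lipschitz.

Next we show that Lemma 4 holds on $D_t$, for $t<T$ and $\delta\le1$, with $\sigma=(\delta/(2n\Gamma))^4$. Put $\tau=2\Gamma\sigma$ and $y^j=f(x,u^j)$, and let $z^j$ minimize $G$ on $f(x,Y_j)$. For $y\in\{y^{j-1},y^j\}$, the bound $Q^*\le\Gamma$ and the standard inequality for convex functions with Lipschitz gradient give
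$$\tau\ge G(y)-G(z^j)\ge\nabla G(z^j)\cdot(y-z^j)+\frac{|\nabla G(y)-\nabla G(z^j)|^2}{2L}.$$
Both terms on the right are nonnegative. Hence $|\nabla G(y^n)-\nabla G(z^j)|\le(2(n-j)+1)\sqrt{2L\tau}$.

Let $u^*$ minimize $Q^*(x,\cdot)$, and put $r_j=B_{i_j}(u^n_{i_j}-u^*_{i_j})$. Since $y^j-r_j\in f(x,Y_j)$, we have $\nabla G(z^j)\cdot r_j\le\nabla G(z^j)\cdot(y^j-z^j)\le\tau$. Therefore
$$Q^*(x,u^n)^2-W^*(x)^2\le\sum_j\nabla G(y^n)\cdot r_j\le n\tau+n^2\Gamma\sqrt{2L\tau}\le\delta^2,$$
which gives the conclusion of Lemma 4.

Put $\Lambda=6n\Gamma$. With this choice of $\sigma$, the sequence in Theorem 3 satisfies $(\delta_t/\Lambda)^4\le\delta_{t+1}\le\delta_t/2$. Thus $\delta_{t+1}/\Lambda^2\ge(\delta_t/\Lambda^2)^4$, and so $\delta_T\ge\Lambda^2/K$. We may take $k_T=0$, and (8) gives $k_0\le4\Gamma/\delta_T\le K$. ∎

*Remark 5.* For fixed $\Gamma$, $T$ and $\varepsilon$, this bound is polynomial in $n$ and independent of the state dimension. Its degree is exponential in the effective horizon $T$, and we do not claim that it is tight or practical. The results of this section assume exact policy evaluation and do not cover function approximation.

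## V. Conclusion

We asked which safety backups make every maximal identifiable CIS equal to the maximal CIS. For linear dynamics with convex constraints, the norm backups with this property are exactly the smooth ones with flatness $\lambda>\rho$. A small rounding of the Hamilton-Jacobi backup meets both conditions, and agent-by-agent iteration then converges to the team-optimal safety value. In these games, unilateral updates therefore need not cost any feasible states. Our results concern only the safety policy, and they make no claim about the global optimality of the task policy in the dual iteration of [1].
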